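# Learning Eigenvectors Almost for Free: Regret Guarantees at All Horizons in Density Matrix Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Density matrix prediction extends sequential probability assignment from an alphabet of $n$ symbols to all unit vectors in dimension $n$. Koolen, Kotłowski and Warmuth (2011) showed that several classical algorithms keep their worst-case regret under this extension. We settle whether the same is true of every algorithm. Exact preservation fails: in each dimension $n\ge2$, some classical algorithm cannot be matched by any matrix algorithm at both horizons 3 and 4. However, every classical algorithm can be matched at all horizons simultaneously up to one additive constant, independent of the dimension. The proof characterizes the attainable regret sequences of both games, up to that constant, by a Kraft inequality over about $2\sqrt n$ blocks of horizons. It follows that the price of not knowing the horizon is $\frac12\log n+O(1)$ in both games.

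## 1. Introduction

Many online learning problems have a matrix parameter. Examples include kernel learning (Tsuda et al., 2005), principal component analysis (Warmuth & Kuzmin, 2008) and quantum state learning (Aaronson et al., 2018). The diagonal case is usually a well-understood vector problem, and one would like its guarantees to survive when the eigenvectors are unknown. Such transfers are typically proved for particular algorithms or potentials, as in the recent work of Gong et al. (2025) on linear losses.

For the matrix entropic loss, Koolen et al. (2011) found that the transfer can be exact. Several classical algorithms, including the estimator of Krichevsky & Trofimov (1981) (KT), have matrix versions with identical worst-case regret at every horizon. Their work leaves open whether this is a property of those algorithms or of the game itself.

**Table 1.** Guarantees under the entropic loss. The excess is the worst-case regret minus the classical minimax regret.

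| Method | Matrix outcomes | No horizon needed | Excess $O(\log n)$ | Matches any given classical algorithm up to $O(1)$ at all horizons |
|---|:-:|:-:|:-:|:-:|
| Krichevsky & Trofimov (1981) | ✗ | ✓ | ✗ | ✗ |
| Shtarkov (1987) | ✗ | ✗ | ✓ | ✗ |
| Matrix KT (Koolen et al., 2011) | ✓ | ✓ | ✗ | ✗ |
| **This paper** | ✓ | ✓ | ✓ | ✓ |

A general transfer must deal with trade-offs between horizons. Normalized maximum likelihood (NML) is optimal at one horizon (Shtarkov, 1987), but its predictions depend on that horizon. KT needs no horizon, but its excess tends to $\frac{n-1}{2}\log2$ (Xie & Barron, 2000). Watanabe & Roos (2015) studied whether horizon-free strategies can be asymptotically minimax for a fixed alphabet, and Barron et al. (2014) represented NML as a mixture with signed weights. For large alphabets, Szpankowski & Weinberger (2012) and Yang & Barron (2017) analyzed a single horizon through the tree function and Poissonization, both of which we use. To our knowledge, the possible trade-offs have not been determined with dimension-free accuracy even in the classical game.

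> *Given any classical algorithm, is there a matrix algorithm with the same worst-case regret at every horizon? If not, how much must be lost?*

Our contributions are the following.

- **A general transfer.** Every classical algorithm can be matched at all horizons up to an absolute additive constant (Theorem 3.9). The constant cannot be zero in any dimension $n\ge2$ (Theorem 3.10).
- **A characterization.** Up to constants, one Kraft inequality is sufficient in the matrix game and necessary in the classical game (Theorems 3.7 and 3.8).
- **The price of an unknown horizon.** The smallest excess attainable at all horizons is $\frac12\log n+O(1)$, compared with order $n$ for matrix KT.

## 2. Preliminaries

Throughout, $n\ge2$, logarithms are natural and $0^0=1$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such factors. For $s\in[0,\infty)^n$ we write $|s|=\sum_i s_i$ and $\theta^s=\prod_i\theta_i^{s_i}$.

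**Density matrix prediction.** In round $t$, an algorithm chooses a positive definite matrix $W_t$ of trace one as a function of the past. It then sees a unit vector $x_t$ and pays $-x_t^*(\log W_t)x_t$. All results hold over both $\mathbb R$ and $\mathbb C$. Let $L_T$ be the cumulative loss, let $S_T=\sum_{t\le T}x_tx_t^*$, and let $s=\lambda(S_T)$ be its vector of eigenvalues. This vector lies in
$$\mathcal S_T=\{s\in[0,\infty)^n:\ |s|=T,\ s\text{ has at most }T\text{ nonzero entries}\}.$$
The infimum of the loss over fixed density matrices is $-\sum_i s_i\log(s_i/T)$. The worst-case regret of an algorithm $A$ is therefore
$$\mathrm{Reg}_T(A)=\sup_{x_1,\dots,x_T}\Big(L_T+\sum_i s_i\log(s_i/T)\Big).$$

**Classical prediction.** Here $W_t$ is diagonal and $x_t\in\{e_1,\dots,e_n\}$, so $s$ is the vector of counts. An algorithm assigns probability $Q(x)=e^{-L_T}$ to each string $x\in[n]^T$. For real $s$ with $|s|=T$, put
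$$F(s)=\prod_i s_i^{s_i}e^{-s_i},\qquad \Sigma_T=\sum_{x\in[n]^T}F(s(x)),\qquad P_T(s)=F(s)/\Sigma_T .$$
Evaluated on strings through their counts, $P_T$ is the NML distribution. The classical minimax regret is $V_T=\log\Sigma_T-T\log T+T$ (Shtarkov, 1987). In both games, the regret on a sequence equals
$$V_T+L_T+\log P_T(s).\tag{1}$$

## 3. Main Results

We first define the quantities that describe trade-offs between horizons. We then construct a family of matrix algorithms and show that it realizes every classical trade-off. Proofs not given here are in the appendices.

### 3.1 Key Definitions

**Definition 3.1.** The *excess* of an algorithm $A$ is the sequence $\Delta_T=\mathrm{Reg}_T(A)-V_T$, $T\ge1$.

**Definition 3.2.** Let
$$\ell(t)=\begin{cases}t^2/n^{3/2},&t\le n,\\ 2\sqrt n-(n^3/t)^{1/4},&t\ge n.\end{cases}$$
The *blocks* are the nonempty sets $I_j=\{T\ge1:\lceil\ell(T)\rceil=j\}$ of integer horizons. The *Kraft sum* of a nonnegative sequence $\Delta$ is
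$$K(\Delta)=\sum_j\ \sup_{T\in I_j}e^{-\Delta_T}.$$

*Remark.* The function $\ell$ increases from $0$ to $2\sqrt n$ in steps of at most $2/\sqrt n$, so there are $\asymp\sqrt n$ blocks. All horizons beyond $n^3$ lie in the last two.

**Definition 3.3.** A symmetric function $f:[0,\infty)^n\to\mathbb R$ is *pair-convex* if
$$q\mapsto f(m+\sqrt q,\ m-\sqrt q,\ s_3,\dots,s_n)$$
is convex on $[0,m^2]$ for all $m>0$ and $s_3,\dots,s_n\ge0$.

### 3.2 Foundational Findings for Spectral Mixtures

**Theorem 3.4.** *Let $f$ be pair-convex, and let $S=\sum_i s_iu_iu_i^*$ with $s_i\ge0$ and $(u_i)$ an orthonormal basis. For every unit vector $x$,*
$$f(\lambda(S+xx^*))\le\sum_i|u_i^*x|^2f(s+e_i).$$

> **Insight 1.** Against a pair-convex potential, an arbitrary outcome is no worse than a random eigenvector of the current matrix. The condition involves only two eigenvalues at a time.

To approach $V_T$ with dimension-free accuracy, we need pair-convex potentials built from $F$ itself. They come from the following random variable.

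**Lemma 3.5.** *There is a positive random variable $Z$ with $\mathbb EZ^s=s^se^{-s}$ for all $s\ge0$. Its density is $(2\pi z)^{-1/2}e^{-z}\psi(z)$, where*
$$\psi(z)=\exp\int\log(1+w/z)\,\nu(dw)$$
*for a positive measure $\nu$ on $[0,\infty)$ with total mass $1/2$ and finite first moment.*

*Remark.* Up to a shift, $-\log Z$ has the classical Landau distribution. What we need is the product form of $\psi$. Fourati (2013) obtained analogous forms for positive stable densities by studying their boundary phase, and our proof follows that method.

Let $Z_1,\dots,Z_n$ be independent copies of $Z$, and set $R=\sum_iZ_i$ and $\theta_i=Z_i/R$. A *weight* is a positive measurable function $B$ with $\mathbb EB(R)=1$. Its mixture is $M_B(s)=\mathbb E[B(R)\theta^s]$.

**Theorem 3.6.** *For every weight $B$, the function $\log M_B$ is pair-convex. Consider the algorithm that diagonalizes $S_{t-1}=\sum_is_iu_iu_i^*$ and predicts*
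$$W_t=\sum_i\frac{M_B(s+e_i)}{M_B(s)}\,u_iu_i^* .$$
*It satisfies $L_T\le-\log M_B(\lambda(S_T))$ for every $T$ and every sequence.*

> **Insight 2.** These Bayes mixtures keep their classical loss bounds, with eigenvalues in place of counts. The weight $R^T/\Sigma_T$ gives $M_B(s)=P_T(s)$ whenever $|s|=T$, so by (1) any single horizon can be matched exactly. The remaining task is to serve all horizons with one weight.

### 3.3 Regret Bounds and the Impact of the Horizon

**Theorem 3.7.** *For every nonnegative real sequence $\Delta$, there is a matrix algorithm $A'$ such that*
$$\mathrm{Reg}_T(A')\le V_T+\Delta_T+\log K(\Delta)+C\qquad\text{for all }T\ge1.$$

**Theorem 3.8.** *The excess $\Delta$ of every classical algorithm satisfies $K(\Delta)\le C$.*

> **Insight 3.** Up to constant factors, an algorithm has one unit of probability to divide among the blocks. Horizons in the same block can share an allocation even in the matrix game. Horizons in distant blocks cannot share it even in the classical game.

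**Theorem 3.9.** *There is an absolute constant $C$ such that, for every $n$ and every classical algorithm $A$, some matrix algorithm $A'$ satisfies*
$$\mathrm{Reg}_T(A')\le\mathrm{Reg}_T(A)+C\qquad\text{for all }T\ge1 .$$
*Moreover, in each of the two games,*
$$\Big|\inf_A\sup_{T\ge1}\big(\mathrm{Reg}_T(A)-V_T\big)-\tfrac12\log n\Big|\le C .$$

*Proof.* For the first claim, apply Theorem 3.7 to the excess of $A$ and use Theorem 3.8. The upper bound in the second claim is Theorem 3.7 with $\Delta=0$, since $K(0)\asymp\sqrt n$.

If a classical algorithm has excess at most $\delta$ at all horizons, Theorem 3.8 gives $e^{-\delta}K(0)\le C$. This lower bound also covers matrix algorithms. Indeed, $(\log W)_{ii}\le\log W_{ii}$, so keeping only the diagonal of each prediction does not increase the loss on classical sequences. ∎

**Theorem 3.10.** *For every $n\ge2$ there is a classical algorithm $A$ such that every matrix algorithm $A'$ has $\mathrm{Reg}_3(A')>\mathrm{Reg}_3(A)$ or $\mathrm{Reg}_4(A')>\mathrm{Reg}_4(A)$.*

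> **Insight 4.** A choice between two stopping times creates a kink in the value of the game. Rotating one outcome by a small angle $\varepsilon$ costs the adversary $O(\varepsilon^2)$ and gains order $\varepsilon$ at the kink.

## 4. Conclusion

For worst-case regret under the entropic loss, the cost of learning eigenvectors can be positive but is bounded by an absolute constant, uniformly over algorithms, dimensions and horizons. The cost of an unknown horizon is $\frac12\log n+O(1)$ and is already present in the classical game. We have not optimized the constant or studied the cost of evaluating the mixtures.

## Impact Statement

This work is mathematical and concerns the limits of sequential prediction and compression. We foresee no direct societal risk.

## A. Proof of Theorem 3.4

As in Marcus et al. (2015), we use the fact that a rank-one update acts affinely on the characteristic polynomial. With $p_i=|u_i^*x|^2$, the characteristic polynomial of $S+xx^*$ is
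$$\chi_p(z)=\prod_j(z-s_j)-\sum_ip_i\prod_{j\ne i}(z-s_j).$$
Every probability vector $p$ arises from some $x$, so $\chi_p$ always has nonnegative real roots. Let $g(p)$ be the value of $f$ at these roots. We prove $g(p)\le\sum_ip_ig(e_i)$ by induction on the size of the support $J$ of $p$. The case $|J|=1$ is trivial.

If two indices in $J$ have the same $s_i$, merging their masses changes neither side. Otherwise, the monic polynomials $l_i=\prod_{j\in J\setminus\{i\}}(z-s_j)$, $i\in J$, form a basis of the polynomials of degree less than $|J|$. Choosing any two roots of the left side below, write
$$\prod_{j\in J}(z-s_j)-\sum_{i\in J}p_il_i(z)=\big((z-m)^2-q\big)H(z),\qquad \deg H=|J|-2 .$$
Expand $H=\sum_{i\in J}d_il_i$. Then $d\ne0$, and comparing coefficients of $z^{|J|-1}$ gives $\sum_id_i=0$.

Replacing $p$ by $p+\tau d$ changes $q$ to $q+\tau$ and fixes all other roots of $\chi_p$. Hence $g(p+\tau d)$ is convex on the interval of $\tau$ for which $p+\tau d$ is a probability vector. This interval contains $0$ in its interior, and both endpoints have smaller support. Apply the induction hypothesis at the endpoints. ∎

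## B. Proof of Lemma 3.5

Let $\mathbb H$ be the open upper half-plane, and let $\omega_0,\omega_{-1}$ be the standard Lambert branches solving $\omega e^\omega=\zeta$. We use the following facts (Corless et al., 1996). Both branches are holomorphic on $\mathbb H$ and continuous on $\overline{\mathbb H}\setminus\{0\}$, and:

- on $\mathbb H$, $\operatorname{Im}\omega_0>0>\operatorname{Im}\omega_{-1}$;
- for $\zeta<-1/e$, $\omega_0=\overline{\omega_{-1}}=-\alpha\cot\alpha+i\alpha$, where $\alpha$ increases from $0$ to $\pi$ as $\zeta$ decreases;
- for $-1/e<\zeta<0$, $\omega_{-1}<-1<\omega_0$;
- for $\zeta>0$, $\omega_0>0$ and $\operatorname{Im}\omega_{-1}<-\pi$.

Put $a=1/(1+\omega_0)$, $b=1/(1+\omega_{-1})$ and $\Omega=\frac{i}{2\pi}(a-b)$. Then $\operatorname{Re}\Omega>0$ on $\mathbb H\cup(0,\infty)$, $\Omega>0$ on $(-\infty,-1/e)$, and $\arg\Omega=\pi/2$ on $(-1/e,0)$. The identity $1+e\zeta=\sum_{k\ge2}\frac{k-1}{k!}(1+\omega)^k$ gives $|1+\omega|\ge\min\{1,|1+e\zeta|^{1/2}\}$. Thus
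$$|\Omega(\zeta)|\le\max\{1,|1+e\zeta|^{-1/2}\}.\tag{2}$$

**Step 1: on $(0,\infty)$, $\arg\Omega$ is decreasing and lies in $(0,\pi/2)$.** From $\zeta\omega'=\omega/(1+\omega)$ we get $\zeta a'=a^3-a^2$, and likewise for $b$. Since $a$ is real,
$$\zeta(\arg\Omega)'=\operatorname{Im}(a^2+ab+b^2-a-b)=(\operatorname{Im}b)(a+2\operatorname{Re}b-1).$$
As $\operatorname{Im}b>0$, it suffices to show that $a+2\operatorname{Re}b<1$ and $\operatorname{Re}b<a$. Both are clear if $\operatorname{Re}b\le0$.

Otherwise, let $x=\operatorname{Re}\omega_{-1}>-1$ and $\varrho=|\omega_{-1}|>\max\{x,\pi\}$. Then $\zeta=\varrho e^x>1$, so $\omega_0>1/2$ and $a<2/3$. Also $2\operatorname{Re}b\le1/|\operatorname{Im}\omega_{-1}|<1/3$. This proves the first inequality. For the second, $\omega_0e^{\omega_0}<\varrho e^\varrho$ gives $\omega_0<\varrho$, and
$$|1+\omega_{-1}|^2-(1+x)(1+\varrho)=(\varrho-x)(\varrho-1)>0 .$$
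Hence $\operatorname{Re}b<1/(1+\varrho)<a$.

**Step 2: a product formula.** Define
$$\phi(z)=\int_0^\infty e^{-v}\,\Omega\big(-(1+v/z)/e\big)\,dv .$$
By (2) and dominated convergence, $\phi$ is holomorphic on $\mathbb H$ and continuous on $\overline{\mathbb H}\setminus\{0\}$. It has positive real part there and is positive on $(0,\infty)$. For $w>0$,
$$\phi(-w)=w\int_0^\infty e^{-wv}\,\Omega\big((v-1)/e\big)\,dv .$$
So $\cot\arg\phi(-w)$ is the mean of $\cot\arg\Omega((v-1)/e)$ under the density proportional to $e^{-wv}\operatorname{Im}\Omega((v-1)/e)$. The averaged function is zero for $v<1$ and, by Step 1, positive and increasing for $v>1$. The density decreases stochastically as $w$ grows. Therefore $\arg\phi(-w)$ is nondecreasing in $w$, with values in $(0,\pi/2)$.

Define $\nu$ by $\nu([0,w])=\arg\phi(-w)/\pi$ for $w>0$. The bounded harmonic functions $\arg\phi(z)$ and $\int\arg(z+w)\,\nu(dw)$ have the same continuous boundary values on $\mathbb R\setminus\{0\}$, so they coincide. Consequently,
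$$\phi(z)=\phi(1)\exp\int\log\frac{z+w}{1+w}\,\nu(dw).\tag{3}$$

**Step 3: normalization.** At $\zeta=-(1+v)/e$ with $v>0$, the parametrization by $\alpha$ and the identity $\zeta\omega_0'=1-a$ give
$$1+v=\frac{\alpha}{\sin\alpha}e^{1-\alpha\cot\alpha},\qquad \pi\Omega=\frac{d\alpha}{d\log(1+v)}.\tag{4}$$
Here $\log(1+v)=\alpha^2/2+O(\alpha^4)$ is analytic in $\alpha$ near zero. Together with (2), this gives $\Omega=1/(\pi\sqrt{2v})+O(\sqrt v)$ for all $v>0$. Hence
$$\psi(z):=\sqrt{2\pi/z}\,\phi(z)=1+O(1/z)\qquad(z\to\infty).$$
By (3), $z\phi'/\phi$ tends to the total mass of $\nu$, which must therefore be $1/2$. Then $-z\psi'/\psi=\int\frac{w}{z+w}\nu(dw)$, and integrating from infinity gives the stated form of $\psi$. By monotone convergence, $\int w\,\nu(dw)=\lim_{z\to\infty}z\log\psi(z)<\infty$.

**Step 4: moments.** By Tonelli's theorem and (4), for $s\ge0$,
$$\int_0^\infty z^{s-1}e^{-z}\phi(z)\,dz=\frac{\Gamma(s+1)e^{-s}}{\pi}\int_0^\pi\Big(\frac{\sin\alpha}{\alpha}e^{\alpha\cot\alpha}\Big)^sd\alpha .$$
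This equals $1$ at $s=0$. For $s>0$, evaluate Hankel's formula $1/\Gamma(s)=\frac1{2\pi i}\int e^yy^{-s}dy$ along $y=s(\alpha\cot\alpha+i\alpha)$, $|\alpha|<\pi$. It shows that the last integral equals $\pi s^s/\Gamma(s+1)$. Thus $z^{-1}e^{-z}\phi(z)$ is the required density. ∎

## C. Proof of Theorem 3.6

The next lemma uses a sign-change argument in the style of Karlin (1968). Barthe & Koldobsky (2003) prove a log-concave counterpart.

**Lemma C.1.** *Let $p(y)>0$ be log-convex as a function of $y^2$ on $(0,\infty)$, with $p(y)=O(e^{-my})$. Then $\hat p(\delta)=\int_0^\infty p(y)\cosh(\delta y)\,dy$ is log-convex as a function of $\delta^2$ for $0<\delta<m$.*

*Proof.* Fix $0<\delta_1<\delta_2<\delta_3<m$ and write $c_j(y)=\cosh(\delta_jy)$. We have
$$(c_j/c_i)'=(\delta_j^2-\delta_i^2)\,c_i^{-2}\int_0^yc_ic_j .$$
So $\eta=c_3/c_1$ and $c_3/c_2$ are strictly increasing. It follows that $\int_0^yc_1c_2\big/\int_0^yc_1c_3$ decreases, and hence that $c_2/c_1$ is a concave function of $\eta$.

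Since $\hat p$ is strictly increasing, there is a centered Gaussian function $g$ whose transform $\hat g(\delta)=ae^{b\delta^2}$ agrees with $\hat p$ at $\delta_1$ and $\delta_3$. The signed measure $(p-g)c_1\,dy$ then annihilates affine functions of $\eta$. By log-convexity, $\{p<g\}$ is an interval.

Assume $p\not\equiv g$, as otherwise there is nothing to prove. The interval is then nonempty with both endpoints in $(0,\infty)$. If not, some nonzero affine function of $\eta$ would have the sign of $p-g$ and a positive integral.

Subtract from $c_2/c_1$ the affine function of $\eta$ that interpolates it at these endpoints. The difference is nonnegative inside the interval and nonpositive outside. Integrating it against $(p-g)c_1$ gives $\hat p(\delta_2)\le\hat g(\delta_2)$, as required. ∎

Now condition on $Z_3,\dots,Z_n$ and $r=Z_1+Z_2$, which fixes $R$. By Lemma 3.5, $y=\log(Z_1/Z_2)$ has conditional density proportional to
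$$\exp\int\log(Z_1Z_2+rw+w^2)\,\nu(dw),\qquad\text{where } Z_1Z_2=\frac{r^2}{4\cosh^2(y/2)} .$$
The function $Z_1Z_2$ is log-convex in $y^2$ because $\tanh(y/2)/y$ decreases. Sums and mixtures of log-convex functions are log-convex. So this even, bounded density is also log-convex in $y^2$.

Since $Z_1^{m+\delta}Z_2^{m-\delta}=(Z_1Z_2)^me^{\delta y}$, Lemma C.1 shows that the conditional expectation of $B(R)\theta^s$ at $s=(m+\delta,m-\delta,s_3,\dots,s_n)$ is log-convex in $\delta^2$. Averaging preserves this, and continuity of $M_B$ covers the endpoints. Thus $\log M_B$ is pair-convex.

Finally, $\sum_iM_B(s+e_i)=M_B(s)$, so $W_t$ has trace one. By Theorem 3.4, the loss in round $t$ is at most $\log M_B(\lambda(S_{t-1}))-\log M_B(\lambda(S_t))$. Sum over $t$ and use $M_B(0)=1$. ∎

## D. Estimates Shared by Both Bounds

Let $N(t)=\min\{t^2/n,\sqrt{n^3/t}\}$. For $t\ne n$,
$$\ell'(t)\asymp\sqrt{N(t)}/(t+n).\tag{5}$$

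### D.1 One coordinate

For $\beta<1$, Lemma 3.5 gives
$$G(s,\beta):=\mathbb EZ^se^{\beta Z}=\frac{\Gamma(s+\frac12)\,h(s,\beta)}{\sqrt{2\pi}\,(1-\beta)^{s+1/2}},\qquad h(s,\beta)=\mathbb E\,\psi\Big(\frac{Y_s}{1-\beta}\Big),$$
where $Y_s$ is Gamma with shape $s+\frac12$. Define
$$\kappa_\beta(s)=\log\frac{h(s,\beta)}{h(s,0)},\qquad \xi(s)=s+\frac12-\frac{(s+1)^{s+1}}{e\,s^s}.$$

**Lemma D.1.**

1. *For $-1\le\beta<1$ we have $1\le h\le2$. Also $\log h(s,0)\le C/(s+1)$.*
2. *We have $\xi''>0$ on $(0,\infty)$ and $\xi(s)\asymp1/(s+1)$ on $[0,\infty)$.*
3. *For $|\beta|\le\frac12$, the remainder $r_\beta=\kappa_\beta+\beta\xi$ satisfies $|r_\beta|\le C\beta^2\xi$ on $[0,\infty)$, and $|r_\beta'|+|r_\beta''|\le C\beta^2$ on $[\frac12,\frac32]$.*

*Proof.* (1) The function $\psi\ge1$ is nonincreasing, and $\psi(z/2)\le\sqrt2\,\psi(z)$. Hence $1\le h\le\sqrt2\,h(0,0)=2$. The second claim is Stirling's formula.

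(2) With $\varphi(s)=(s+1)^{s+1}/(es^s)$,
$$\xi''=\varphi\Big[\frac1{s(s+1)}-\log^2(1+1/s)\Big]>0,$$
because the logarithmic mean exceeds the geometric mean. Also $\xi(s)=1/(24s)+O(s^{-2})$. A strictly convex function tending to zero is positive, so the claim follows by continuity.

(3) Since $\nu$ has finite mass and first moment, the first two $\beta$-derivatives of $\log\psi(Y/(1-\beta))$ are $O(\min\{1,1/Y\})$. For $s\ge1$,
$$\mathbb E\big[Y_s^{-1}\psi(Y_s/(1-\beta))\big]=h(s-1,\beta)/(s-\tfrac12).$$
With part 1, these facts give $|\partial_\beta^2\kappa_\beta(s)|\le C/(s+1)$ for all $s\ge0$. At $\beta=0$ the first derivative is $G(s+1,0)/G(s,0)-s-\frac12=-\xi(s)$. Taylor's theorem in $\beta$ gives the first bound. It gives the second because $\kappa$ is smooth on the compact set $[\frac12,\frac32]\times[-\frac12,\frac12]$. ∎

The tree-function identity states that $\sum_kk^ke^{-k}\gamma^k/k!=1/(1-\tau)$ for $\gamma=\tau e^{1-\tau}$ and $0\le\tau<1$ (Corless et al., 1996). Differentiating in $\gamma$ gives
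$$G(0,\gamma)=\frac1{1-\tau},\qquad G(1,\gamma)=\frac{e^{\tau-1}}{(1-\tau)^3},\qquad\frac{G(0,\gamma)G(2,\gamma)}{G(1,\gamma)^2}=4-\tau.\tag{6}$$

### D.2 A product family

For a horizon $T$, choose $\tau\in(0,1)$ with $n\tau/(1-\tau)^2=T$, and set
$$\gamma_T=\tau e^{1-\tau},\qquad\rho_T=\frac T{\gamma_T}=n\frac{G(1,\gamma_T)}{G(0,\gamma_T)}\asymp T+n .$$
For an integer $t\ge1$, define
$$B_{T,t}(R)=\frac{e^{\gamma_TR}}{G(0,\gamma_T)^n}\Big(\frac R{\rho_T}e^{1-R/\rho_T}\Big)^t,\qquad m_{T,t}=\mathbb EB_{T,t}(R),\qquad\beta_{T,t}=\frac{T-t}{\rho_T}<1 .$$
Because $xe^{1-x}\le1$, the function $B_{T,t}$ is nonincreasing in $t$. For real $s$ with $|s|=t$, put
$$P_{T,t}(s):=\frac{\mathbb E[B_{T,t}(R)\theta^s]}{m_{T,t}}=\frac{(e/\rho_T)^t}{m_{T,t}\,G(0,\gamma_T)^n}\prod_iG(s_i,\beta_{T,t}).\tag{7}$$
This defines a distribution on $[n]^t$, and $P_{t,t}=P_t$. Next let
$$\mu_{T,t}(k)=\frac{(t/\rho_T)^k}{k!}\,\frac{G(k,\beta_{T,t})}{G(0,\gamma_T)},\qquad k=0,1,\dots$$
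Since $\beta_{T,t}+t/\rho_T=\gamma_T$, this is a distribution with mean $t/n$. Let $k_1,\dots,k_n$ be independent draws from it. By (7), the counts under $P_{T,t}$ are distributed as $(k_i)$ conditioned on $\sum_ik_i=t$, and
$$m_{T,t}=t!\,(e/t)^t\,\Pr\Big(\sum_ik_i=t\Big).\tag{8}$$

Suppose $\beta_{T,t}\ge-1$. By Lemma D.1, $\mu=\mu_{T,t}$ is pointwise within a factor two of the negative binomial law with shape $\frac12$ and ratio $y=t/(\rho_T(1-\beta_{T,t}))<1$. Comparing means gives
$$\mu(k)\asymp\frac{\sqrt{1-y}\;y^k}{\sqrt{k+1}},\qquad y\asymp\frac t{t+n},\qquad1-y\asymp\frac n{t+n}.$$
In particular, for a small absolute $\varepsilon_0>0$,
$$n\min_{k\le2}\mu(k)\ge cN(t),\tag{9}$$
$$n\,\mathbb E_\mu\tfrac1{k+1}\le CN(t)\ \text{ if }t\ge n,\qquad n\,\mathbb E_\mu\big[k^2e^{\varepsilon_0k}\mathbf 1_{k\ge2}\big]\le CN(t)\ \text{ if }t<n.\tag{10}$$

**Lemma D.2.** *There is an absolute $n_0$ such that the following hold whenever $n\ge n_0$, $n_0\le t\le n^3$ and $\beta_{T,t}\ge-1$.*

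1. *$m_{T,t}\asymp\sqrt{n/(n+t)}$.*
2. *Under $P_{T,t}$, the joint law of any $j\le\lceil n/2\rceil$ counts is pointwise at most $C\mu_{T,t}^{\otimes j}$.*

*Proof.* Comparison with the negative binomial law gives $\mathbb Ek^3\le Cy/(1-y)^3$ and
$$\sigma^2:=n\operatorname{Var}k\asymp ny/(1-y)^2\asymp t(t+n)/n.$$
The Lyapunov ratio is therefore $O(\min\{n,t\}^{-1/2})$. The same comparison gives, for the characteristic function and $|v|\le\pi$,
$$1-|\hat\mu(v)|^2=\mathbb E\big[1-\cos(v(k_1-k_2))\big]\ge\frac14\Big[1-\Big(1+\frac{4y\sin^2(v/2)}{(1-y)^2}\Big)^{-1/2}\Big].$$
Thus $|\hat\mu(v)|^j\le e^{-c\sigma^2v^2}+e^{-cn}$ for $j\ge\lfloor n/2\rfloor$. Since $\sigma\le Cn^{5/2}$, Fourier inversion bounds every point probability of a sum of $j$ draws by $C/\sigma$. It also gives
$$2\pi\sigma\Pr\Big(\sum_ik_i=t\Big)=\int_{-\pi\sigma}^{\pi\sigma}\mathbb E\,e^{iv(k_1+\dots+k_n-t)/\sigma}\,dv .$$

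Along any sequence of instances with $\min\{n,t\}\to\infty$, the integrand tends to $e^{-v^2/2}$ by Lyapunov's theorem. The range $|v|>v_0$ contributes at most $\int_{|v|>v_0}e^{-cv^2}dv+2\pi\sigma e^{-cn}$. So the integral tends to $\sqrt{2\pi}$, and $\Pr(\sum_ik_i=t)\asymp1/\sigma$ once $n_0$ is large.

Part 1 now follows from (8). In part 2, the ratio of the two laws is a point probability of the sum of the remaining draws, divided by $\Pr(\sum_ik_i=t)$. ∎

## E. Proof of Theorem 3.7

Say that a weight $B$ *covers* a set of horizons if $M_B(s)\ge cP_t(s)$ for all $t$ in the set and all $s\in\mathcal S_t$. We show that every block $I_j$ is covered by some weight $B_j$. The theorem then follows from (1) and Theorem 3.6, applied to
$$B=\frac1{K(\Delta)}\sum_j\Big(\sup_{T\in I_j}e^{-\Delta_T}\Big)B_j .$$
Since weights can be averaged, it suffices to split each block into a bounded number of sets and cover each of them. A single horizon $t$ is covered by $R^t/\Sigma_t$. This handles all $t<n_0$.

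**Step 1: small dimensions and long horizons.** Let $\mathrm{Dir}$ be the Dirichlet$(\frac12,\dots,\frac12)$ law. By Lemma 3.5, reweighting by $R^t/\Sigma_t$ gives $\theta$ the density $\Psi_t/a_t$ with respect to $\mathrm{Dir}$, where
$$\Psi_t(\theta)=\mathbb E\prod_i\psi(Y\theta_i),\qquad Y\sim\mathrm{Gamma}(t+n/2),\qquad a_t=\int\Psi_t\,d\mathrm{Dir}\ge1 .$$
Since $\psi$ is nonincreasing, $\Psi_t$ is nonincreasing in $t$. The weight $B=R^T/\Sigma_T$ therefore satisfies $M_B(s)\ge P_t(s)/a_T$ whenever $|s|=t\ge T$.

For $|s|=T$, the representation of a Dirichlet law by independent Gamma variables gives
$$a_TP_T(s)=\prod_ih(s_i,0)\int\theta^s\,d\mathrm{Dir}.$$
Taking $T=0$ gives $a_0=2^{n/2}$, so $B=1$ covers all horizons when $n<n_0$. Assume from now on that $n\ge n_0$, and take $T=n^3$. Dividing by $\prod_ih(s_i,0)$ and summing over strings gives $1/a_T=\mathbb E_{P_T}\prod_ih(s_i,0)^{-1}$. Jensen's inequality, Lemmas D.1 and D.2, and (10) then yield $\log a_T\le CN(n^3)=C$. So all horizons $t\ge n^3$ are covered.

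**Step 2: splitting the remaining horizons.** Split $I_j\cap[n_0,n^3]$ into at most $\Lambda$ integer intervals $[T_-,T_+]$ with $\ell(T_+)-\ell(T_-)\le1/\Lambda$, where $\Lambda$ is a large absolute integer. Since $N\ge1$ on $[\sqrt n,n^3]$, (5) gives
$$\log\frac{T_++n}{T_-+n}\le n^{-1/2}+C/\Lambda .$$
Fix $t\in[T_-,T_+]$ and $T\in\{T_-,T_+\}$, and write $\beta=\beta_{T,t}$. By enlarging $n_0$ and $\Lambda$, we may assume that $(T_++n)/(T_-+n)\le\frac43$ and $|\beta|\le\beta_0$, for any fixed absolute $\beta_0>0$. Moreover,
$$N(t)\beta^2\le C.\tag{11}$$
If $T_+\le n$, this follows from $t|T-t|\le|T^2-t^2|$. Otherwise $T_-\ge T_+/2$, and it follows from (5).

By monotonicity of $B_{T,t}$ in $t$ and Lemma D.2, the weight $B=B_{T,T_-}/m_{T,T_-}$ satisfies
$$M_B(s)\ge\frac{m_{T,t}}{m_{T,T_-}}P_{T,t}(s)\ge cP_{T,t}(s)\qquad(|s|=t).$$
We use the average of the two weights for $T=T_\pm$. It remains to prove
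$$\max\{P_{T_-,t}(s),\,P_{T_+,t}(s)\}\ge cP_t(s)\qquad(s\in\mathcal S_t).\tag{12}$$

**Step 3: the normalizing factor.** Let $\mu=\mu_{t,t}$ and $D_sf=\sum_if(s_i)-n\mathbb E_\mu f$. This functional vanishes on affine functions. By (7),
$$\frac{P_{T,t}(s)}{P_t(s)}=\frac{\exp(D_s\kappa_\beta)}{\mathbb E_{s'\sim P_t}\exp(D_{s'}\kappa_\beta)}.\tag{13}$$
For bounded $f$, write $f^\circ(k)=f(k)-f(0)-k(f(1)-f(0))$. On the integers, $|f^\circ(k)|\le4\|f\|_\infty k\mathbf 1_{k\ge2}$.

Take $f=\kappa_\beta$ if $t\ge n$ and $f=\kappa_\beta^\circ$ if $t<n$. For small $\beta_0$, Lemma D.1 and (10) give $n\mathbb E_\mu f^2e^{2|f|}\le C\beta^2N(t)$. By (11) and $e^x\le1+x+\frac12x^2e^{|x|}$,
$$n\log\mathbb E_\mu e^{2(f-\mathbb E_\mu f)}\le C .$$
Split the coordinates into two halves, apply Cauchy–Schwarz, and use Lemma D.2(2) on each half. This bounds the denominator of (13) by $C$.

**Step 4: the numerator.** We claim that for every $s\in\mathcal S_t$,
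$$|D_sr_\beta|\le C\beta^2\big(|D_s\xi|+N(t)\big).\tag{14}$$
If $t\ge n$, this follows from $|r_\beta|\le C\beta^2\xi$ and $n\mathbb E_\mu\xi\le CN(t)$.

If $t<n$, order the coordinates so that $s_i=0$ for $i>t$. Since $\sum_{i\le t}(s_i-1)=0$,
$$D_sf=\sum_{i\le t}\big[f(s_i)-f(1)-f'(1)(s_i-1)\big]-n\mathbb E_\mu f^\circ .$$
Let $X=\sum_{i\le t}\min\{(s_i-1)^2,|s_i-1|\}$. By Lemma D.1, the sum is at least $cX$ for $f=\xi$, and at most $C\beta^2X$ in absolute value for $f=r_\beta$. By (10), the last term is $O(N(t))$ for $f=\xi$ and $O(\beta^2N(t))$ for $f=r_\beta$. Thus $X\le C(|D_s\xi|+N(t))$, and (14) follows.

Finally, $\beta_{T_-,t}\le0\le\beta_{T_+,t}$. Choose $T\in\{T_-,T_+\}$ so that $\beta D_s\xi\le0$. For small $\beta_0$, (11) and (14) give
$$D_s\kappa_\beta\ge(|\beta|-C\beta^2)|D_s\xi|-C\beta^2N(t)\ge-C .$$
With (13), this proves (12). ∎

## F. Proof of Theorem 3.8

Since $\Delta\ge0$, each block contributes at most one to $K(\Delta)$. We may therefore assume $n^{3/4}\ge n_0$. Write $\mathrm{Aff}(P,P')=\sum_x\sqrt{P(x)P'(x)}$, and let $P_T^{(t)}$ be the law of the first $t$ symbols under $P_T$.

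**Lemma F.1.** *If $n^{3/4}\le t<T\le n^3$ and $d=\ell(T)-\ell(t)\ge1$, then $\mathrm{Aff}(P_t,P_T^{(t)})\le Ce^{-cd}$.*

*Proof.* Let $\beta=\beta_{T,t}\asymp(T-t)/(T+n)$. Since $B_{T,T}\le B_{T,t}$, Lemma D.2 gives
$$P_T^{(t)}(x)=\frac{\mathbb E[B_{T,T}(R)\theta^{s(x)}]}{m_{T,T}}\le C\sqrt{\frac{T+n}{t+n}}\,P_{T,t}(x).$$

Write $\beta=\tau e^{1-\tau}$ with $0<\tau<1$, so that $\tau\ge\beta/e$. Let $\eta=\log(\mu_{T,t}/\mu_{t,t})$. By (6),
$$\eta(0)-2\eta(1)+\eta(2)=\log(1-\tau/4).$$
Hence $|\eta(k)|\ge c\beta$ for some $k\le2$. By (9),
$$1-\mathrm{Aff}(\mu_{t,t},\mu_{T,t})=\tfrac12\sum_k\mu_{t,t}(k)\big(1-e^{\eta(k)/2}\big)^2\ge c\beta^2N(t)/n .$$
Passing from a string to its first $\lceil n/2\rceil$ counts can only increase affinity. Lemma D.2(2) therefore gives $\mathrm{Aff}(P_t,P_{T,t})\le Ce^{-c\beta^2N(t)}$, and so
$$\mathrm{Aff}(P_t,P_T^{(t)})\le C\Big(\frac{T+n}{t+n}\Big)^{1/4}e^{-c\beta^2N(t)} .$$
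The ratio $(T+n)/(t+n)$ is at most $2N(t)^4$. If it exceeds two, then $\beta\ge c$. The prefactor can thus be absorbed by changing the constants.

It remains to check that $\beta^2N(t)\ge cd$.

- If $T\le2t$, then $\beta^2N(t)\asymp d^2$ by (5).
- If $T>2t$ and $t\ge n$, then $\beta\ge c$ and $d^2\le N(t)$.
- If $T>2t$ and $t<n$, then $\beta\ge c\min\{T,n\}/n$ and $N(t)\ge\sqrt n$. Hence $\beta^2N(t)\ge c\,\ell(\min\{T,n\})\ge c\,\ell(T)/2$. ∎

Take horizons $T_1<\dots<T_k$ in $[n^{3/4},n^3]$ whose values of $\ell$ are at least $\Lambda$ apart. For a large absolute integer $\Lambda$, Lemma F.1 gives $\mathrm{Aff}(P_{T_i},P_{T_j}^{(T_i)})\le32^{-(j-i)}$ for $i<j$. Define
$$\mathcal A_i=\big\{x\in[n]^{T_i}:\ P_{T_j}^{(T_i)}(x)\le4^{-(j-i)}P_{T_i}(x)\text{ for all }j>i\big\}.$$
Markov's inequality for the square root of the likelihood ratio gives
$$P_{T_i}(\mathcal A_i^c)\le\sum_{d\ge1}2^d32^{-d}=\tfrac1{15}.$$
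By definition, $\sum_{i<j}P_{T_j}^{(T_i)}(\mathcal A_i)\le\frac13$.

Let $\mathcal E_j$ consist of the strings in $\mathcal A_j$ with no prefix in any $\mathcal A_i$, $i<j$. Then $P_{T_j}(\mathcal E_j)\ge\frac12$, and $\bigcup_j\mathcal E_j$ is prefix-free. By (1), the algorithm satisfies $Q(x)\ge e^{-\Delta_T}P_T(x)$ on $[n]^T$. Hence
$$1\ge\sum_jQ(\mathcal E_j)\ge\tfrac12\sum_je^{-\Delta_{T_j}} .$$

At most three blocks are not contained in $[n^{3/4},n^3]$. From each other block, choose a horizon minimizing $\Delta_T$, and group these horizons by block index modulo $\Lambda+1$. The last inequality applies to each group, so $K(\Delta)\le3+2(\Lambda+1)$. ∎

## G. Proof of Theorem 3.10

We omit trailing zeros from vectors. Let
$$\Phi(s)=\sum_i\frac{F(s+e_i)}{F(s)}=|s|+\frac n2-\sum_i\xi(s_i),\qquad b=\Phi(2,1).$$
For real $s$ with $|s|=3$, define $U(s)=F(s)\max\{1,\Phi(s)/b\}$. For $|s|=2,1,0$, define $U(s)=\sum_iU(s+e_i)$.

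The classical algorithm $A$ predicts $U(s+e_i)/U(s)$ in the first three rounds, and proportionally to $F(s+e_i)$ afterwards. On every classical sequence,
$$L_3+\log F(\lambda(S_3))\le\log U(0),\qquad L_4+\log F(\lambda(S_4))\le\log(bU(0)).\tag{15}$$

Suppose a matrix algorithm has no larger regret than $A$ at both horizons. By (1), it satisfies (15) on every sequence of unit vectors. Put $q_t=U(0)e^{-L_t}$. Since $\exp(u^*(\log W)u)\le u^*Wu$ for unit $u$, the sum of $q_{t+1}$ over the outcomes in any orthonormal basis is at most $q_t$.

Applying this backwards from (15), with an eigenbasis of $S_t$ at each step, gives
$$q_t\ge U(\lambda(S_t))\qquad\text{on every history with }t\le3.\tag{16}$$
Because $q_0=U(0)$, equality must hold on all histories of standard basis vectors. In particular, $q_2=U(1,1)$ on the history $(e_1,e_2)$.

Now replace the second outcome by $\pm\varepsilon e_1+\sqrt{1-\varepsilon^2}\,e_2$. The first-order changes in the loss are opposite for the two signs. So for one sign,
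$$q_2\le U(1,1)+O(\varepsilon^2).$$
For both signs the spectrum is $(1+\varepsilon,1-\varepsilon)$, and
$$U(1+\varepsilon,1-\varepsilon)=U(2+\varepsilon,1-\varepsilon)+U(2-\varepsilon,1+\varepsilon)+(n-2)\,U(1+\varepsilon,1-\varepsilon,1),$$
where the last term is absent if $n=2$. That term changes by $O(\varepsilon^2)$, since $F$ and $\Phi$ are smooth and even in $\varepsilon$ there.

In the first two terms, the first-order changes of $F$ cancel, while
$$\Phi(2\pm\varepsilon,1\mp\varepsilon)=b\mp\varepsilon\big(\xi'(2)-\xi'(1)\big)+O(\varepsilon^2).$$
The maximum in the definition of $U$ keeps the increase and discards the decrease. Therefore
$$U(1+\varepsilon,1-\varepsilon)=U(1,1)+\frac{F(2,1)}{b}\big(\xi'(2)-\xi'(1)\big)\,\varepsilon+O(\varepsilon^2).$$
The coefficient of $\varepsilon$ is positive by Lemma D.1(2). For small $\varepsilon>0$, this contradicts (16). ∎
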